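\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bpop}{\beta^{\mathrm{pop}}}

\title{As Far as a Ridge Can Go: Negative Regularization\\ Corrects Over-Shrinkage up to the Information Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With more features than observations, ridge regression shrinks even at zero penalty, and a negative penalty undoes part of this shrinkage. We determine how much can be undone by any method at the root-$n$ rate, and at what cost in variance. For Gaussian data with unknown covariance $\Sigma$, consider a coefficient or the optimal value of the population ridge problem at level $\tau$, and put $\df_k(\tau)=\tr[\Sigma^k(\Sigma+\tau I)^{-k}]$. We prove that the local asymptotic minimax variance is $\Omega/(n-\df_2(\tau))$, where $\Omega/n$ is the classical efficiency bound, and that root-$n$ estimation is impossible once $\df_2(\tau)\ge n$. This holds at every covariance, with no restriction on the dimension, the spectrum or the signal. One ridge fit with a data-driven penalty attains the bound. The penalty turns negative when $\df_1(\tau)$ passes $n$, and it meets the feasibility boundary exactly when $\df_2(\tau)$ reaches $n$.
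\end{abstract}

\section{Introduction}

A ridge penalty is not the only source of shrinkage in a ridge fit. When the sample is small relative to the representation, the estimator with penalty $\lambda$ behaves like the population ridge solution at a larger level $\tau$. The difference does not vanish at $\lambda=0$, and it falls mainly on the weak eigendirections of the covariance.

Kim and Oh~\cite{KO} propose negative regularization as a remedy for excessive shrinkage. They describe a feasible negative interval and analyze the population ridge path, taking a positive baseline of shrinkage as given. They close by asking for diagnostics that can be computed from data in place of their oracle quantities. Two questions lie behind this request. Which part of the population path can be learned from a small sample? And does the feasibility boundary limit only the ridge formula, or every statistical procedure?

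We answer both questions for Gaussian data. The answer involves two effective dimensions,
\[
\df_1(\tau)=\sum_j\frac{\mu_j}{\mu_j+\tau},\qquad \df_2(\tau)=\sum_j\frac{\mu_j^2}{(\mu_j+\tau)^2},
\]
where $\mu_j$ are the eigenvalues of the feature covariance. As $\tau$ decreases, the problem passes through three regimes. While $\df_1<n$, a positive penalty estimates the population fit efficiently. When $\df_2<n<\df_1$, ridge regression is still efficient, but its penalty is negative. When $\df_2\ge n$, no estimator achieves the root-$n$ rate, even if it is told the covariance up to an arbitrarily small fixed error.

The main difficulty is the lower bound. Classical efficiency theory gives a variance $\Omega/n$ and misses the factor $(1-\df_2/n)^{-1}$. We recover this factor by perturbing the covariance with finitely many weak latent factors. Their prior is chosen so that the factors are exactly Gaussian given the part of the data that carries information about their directions. With $r$ factor strengths, this construction yields the first $r$ terms of the geometric series.

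The paper makes four contributions.
\begin{itemize}
\item \textbf{An exact information bound at every covariance.} The local asymptotic minimax variance is $\Omega/(n-\df_2)$, and root-$n$ estimation fails when $\df_2\ge n$ (Theorem~\ref{thm:main}). This covers population ridge coefficients, the population ridge objective and entries of $(\Sigma+\tau I)^{-1}$.
\item \textbf{Efficiency of negative-capable ridge.} A calibrated ridge fit is asymptotically normal with this variance. The only condition on the Gaussian model is $\limsup\df_2/n<1$ (Theorem~\ref{thm:clt}).
\item \textbf{A sign switch with no external baseline.} The efficient penalty changes sign at $\df_1=n$. Its spectral margin closes exactly where the information bound diverges (Proposition~\ref{prop:cal} and Corollary~\ref{cor:sign}).
\item \textbf{Inference without oracle quantities.} The data reveal whether a level is attainable. This gives confidence intervals that are valid uniformly over all Gaussian models of all dimensions (Corollary~\ref{cor:ci}).
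\end{itemize}

\section{Related Work}

\subsection{Negative Regularization}

The penalty that minimizes prediction risk can be negative in overparameterized models~\cite{KLS,WX,TB}. The asymptotic range of admissible penalties, whose endpoint solves $\df_2=n$, was identified in~\cite{LeJ} and used in~\cite{PDT}. Cross-validation over negative penalties is studied in~\cite{PWRT}, and Zhao~\cite{Zhao} considers spectral filters that go beyond negative ridge. These works analyze particular estimators. We show that the same endpoint bounds all estimators of the population path.

\subsection{Effective Penalties and Resolvent Estimates}

The relation $\lambda=\tau(1-\df_1(\tau)/n)$ between empirical and population penalties is standard~\cite{RM,HMRT}, and it has a dimension-free form for nonnegative penalties~\cite{CM}. Our calibration through the trace of a resolvent is also not new. It belongs to the tradition of G-estimation~\cite{Mes}, and appears in~\cite{Jac,RZP}. Central limit theorems for bilinear forms of resolvents go back to~\cite{BMP}, in proportional dimension with bounded spectrum. Theorem~\ref{thm:clt} needs neither restriction, and it allows $\lambda/\tau\to-\infty$. Its proof borrows the division of the spectrum into large and small eigenvalues from~\cite{TB}.

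\subsection{Functional Estimation under Unknown Covariance}

With known covariance, coefficients and variance components of a dense regression can be estimated at the root-$n$ rate in proportional dimension~\cite{Dic,BZ,CLM}. Verzelen and Gassiat~\cite{VG} and Kong and Valiant~\cite{KV} showed that an unknown covariance makes the explained variance much harder to estimate. We follow them in placing a prior on the covariance. Lu~\cite{Lu} studies optimal estimation of linear functionals in proportional dimension, and level curves of a complex version of $\df_2/n$ enter the variance analysis there. To our knowledge, these works concern unpenalized targets, and none gives a sharp constant for the ridge path at a prescribed covariance.

\subsection{Efficiency in High Dimensions}

Koltchinskii~\cite{Kol} showed that smooth functionals of a Gaussian covariance can be estimated with the classical efficient variance when the dimension is at most $n^{a}$, $a<1$. That regime has $\df_2/n\to0$. Higher-order variance terms are familiar from Bhattacharyya's bounds for unbiased estimators~\cite{Bha} and from higher-order influence functions~\cite{Rob}. Our bound contains terms of all orders and does not assume unbiasedness. The construction uses the fact that weak spikes cannot be detected reliably~\cite{OMH}, together with the Hubbard--Stratonovich device of linearizing a quadratic form by a Gaussian integral~\cite{Hub}.

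\section{Theory}

\subsection{Problem Setup}

We observe $n$ independent copies of a centered Gaussian vector $(\phi,Y)\in\R^m\times\R$. Its law $P$ has a positive definite covariance that is otherwise unknown. Write $\Phi\in\R^{n\times m}$ for the design, $\mathbf y$ for the responses, and
\[
\Sigma=\E[\phi\phi^\top],\qquad \mathcal R(\beta)=\E(Y-\phi^\top\beta)^2,\qquad \bpop_\tau=(\Sigma+\tau I)^{-1}\E[\phi Y].
\]
Fix a level $\tau>0$. For a known nonzero linear combination $U$ of the coordinates of $(\phi,Y)$, the population ridge residual is
\[
r_U=U-\phi^\top(\Sigma+\tau I)^{-1}\E[\phi U].
\]

\begin{definition}[Target and classical variance]
For two such linear forms $U$ and $V$, put
\[
\theta=\E[U r_V],\qquad \Omega=\operatorname{Var}(r_Ur_V)=\E r_U^2\,\E r_V^2+(\E r_Ur_V)^2 .
\]
\end{definition}

The influence function of $\theta$ is $r_Ur_V-\E r_Ur_V$, so $\Omega/n$ is the classical efficiency bound. There are three main examples.
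\begin{itemize}
\item For $U=a^\top\phi/\tau$ and $V=Y$, the target is $a^\top\bpop_\tau$, a coefficient or a prediction at a fixed point. Here
\[
\Omega=\mathcal R(\bpop_\tau)\,a^\top\Sigma(\Sigma+\tau I)^{-2}a+\tau^2\bigl(a^\top(\Sigma+\tau I)^{-1}\bpop_\tau\bigr)^2 .
\]
\item For $U=V=Y$, the target is $\min_\beta\{\mathcal R(\beta)+\tau\|\beta\|^2\}$, and $\Omega=2\mathcal R(\bpop_\tau)^2$.
\item For $U=a^\top\phi$ and $V=b^\top\phi$, the target is $\tau a^\top b-\tau^2a^\top(\Sigma+\tau I)^{-1}b$.
\end{itemize}

In all limits, $m$, $P$, $\tau$, $U$ and $V$ may depend on $n$ in any way. Passing to a subsequence if necessary, we assume that
\[
d=\lim_{n\to\infty}\df_2(\tau)/n\in[0,\infty]
\]
exists. Since the sequences are arbitrary, our results hold uniformly over models.

\subsection{Feasible Negative Interval and Calibration}

Let $G=\Phi\Phi^\top/n$. We use the dual form of ridge regression,
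\[
\hat\beta_\lambda=\tfrac1n\Phi^\top(G+\lambda I)^{-1}\mathbf y,\qquad \lambda>-\lambda_{\min}(G).
\]
This is the unique minimizer of the ridge criterion over the row space of $\Phi$. When $m>n$, the interval of~\cite{KO}, which requires convexity on all of $\R^m$, contains no negative value. On the row space the feasible negative interval is $(-\lambda_{\min}(G),0)$.

\begin{definition}[Calibrated ridge]
Let $\hat\lambda>-\lambda_{\min}(G)$ be the unique solution of
\[
\tfrac1n\tr(G+\hat\lambda I)^{-1}=1/\tau .
\]
With $\mathbf U,\mathbf V\in\R^n$ the sample values of $U,V$, define
\[
\hat Q=\tau(G+\hat\lambda I)^{-1},\qquad \hat\theta=\tfrac1n\mathbf U^\top\hat Q\mathbf V,\qquad \hat d=1-\frac{n}{\tr\hat Q^2}.
\]
\end{definition}

For the target $a^\top\bpop_\tau$, the estimator is simply $\hat\theta=a^\top\hat\beta_{\hat\lambda}$.

\begin{proposition}[Position of the calibrated penalty]\label{prop:cal}
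The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $d<1$, then $\hat\lambda/\tau-(1-\df_1(\tau)/n)\to0$ and $\hat d\to d$. For some $c>0$, the margin $(\hat\lambda+\lambda_{\min}(G))/\tau$ exceeds $c$ with probability tending to one.
\item[(ii)] If $d\ge1$, then $\hat d\to1$ and the margin tends to zero.
\end{enumerate}
\end{proposition}

Thus the levels with $d<1$ are exactly those reached from the interior of the feasible region. The proof is in Appendix~\ref{app:cal}.

\subsection{A Dimension-Free Normal Limit}

On these levels the calibrated fit has a normal limit, and its residuals supply the standard error.

\begin{theorem}[Normal limit]\label{thm:clt}
If $d<1$, then
\[
\sqrt{\frac{n-\df_2(\tau)}{\Omega}}\;(\hat\theta-\theta)\ \Longrightarrow\ N(0,1).
\]
Moreover, $\widehat{\mathrm{se}}^2\,(n-\df_2(\tau))/\Omega\to1$ in probability, where
\[
\widehat{\mathrm{se}}^2=\frac{\|\hat Q\mathbf U\|^2\|\hat Q\mathbf V\|^2+\langle\hat Q\mathbf U,\hat Q\mathbf V\rangle^2}{n^2\tr\hat Q^2}.
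\]
\end{theorem}

No bound is imposed on $m/n$, on $\df_1/n$, on the condition number or on the signal-to-noise ratio. Appendix~\ref{app:clt} contains the proof.

\subsection{The Information Limit}

We now compare calibrated ridge with all estimators. The competitors may know a reference model $P_0$, and they need only perform well near it.

\begin{definition}[Local neighborhood]
Given $P_0$, define the standardized vector
\[
S=\Bigl((\Sigma+\tau I)^{-1/2}\phi,\ \ r_U/(\E r_U^2)^{1/2},\ \ r_V/(\E r_V^2)^{1/2}\Bigr),
\]
with all coefficients computed under $P_0$. Let $\mathcal N_\varepsilon(P_0)$ consist of the Gaussian models $P$ with
\[
\|\Cov_P(S)-\Cov_{P_0}(S)\|_F\le\varepsilon .
\]
\end{definition}

The radius is measured in Frobenius norm and does not grow with the dimension. A \emph{loss} is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$.

\begin{theorem}[Exact local minimax risk]\label{thm:main}
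Let $P_0=P_{0,n}$ be any sequence of models, with $\df_2(\tau)/n\to d$. For every $\varepsilon\in(0,1/2]$ and every loss $\ell$,
\[
\lim_{n\to\infty}\ \inf_{T}\ \sup_{P\in\mathcal N_\varepsilon(P_0)}\E_P\,\ell\!\left(\frac{\sqrt n\,(T-\theta(P))}{\sqrt{\Omega(P)}}\right)=
\begin{cases}
\E\,\ell\bigl(\mathsf N/\sqrt{1-d}\bigr),& d<1,\\[2pt]
\sup\ell,& d\ge1.
\end{cases}
\]
Here $\mathsf N$ is standard normal, and $T$ ranges over all estimators, which may depend on $P_0$ and $\varepsilon$. When $d<1$, the limit is attained by $\hat\theta$, which depends on neither.
\end{theorem}

When $d\ge1$, the theorem has the following meaning. For every constant $A$ and every estimator, there are nearby models under which the error exceeds $A\sqrt{\Omega/n}$ with probability tending to one. The proof, in Appendix~\ref{app:lower}, uses only perturbations of bounded rank.

\subsection{Sign Switch of the Efficient Penalty}

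Let $S_\lambda=\frac1n\Phi^\top(G+\lambda I)^{-1}\Phi$. This is the shrinkage operator of the fit: $\E[\hat\beta_\lambda\mid\Phi]=S_\lambda\beta^\dagger$, where $\beta^\dagger=\Sigma^{-1}\E[\phi Y]$. Its population counterpart at level $\tau$ is $\Sigma(\Sigma+\tau I)^{-1}$.

\begin{corollary}[Sign switch]\label{cor:sign}
Assume $d<1$ and fix $\delta>0$. If $\df_1(\tau)\le(1-\delta)n$, then $P(\hat\lambda>0)\to1$. If $\df_1(\tau)\ge(1+\delta)n$, then $P(\hat\lambda<0)\to1$, and for every deterministic $a\ne0$,
\[
\sup_{\lambda\ge0}a^\top S_\lambda a\le(1+o_P(1))\;a^\top\Sigma\bigl(\Sigma+(1+\delta/2)\tau I\bigr)^{-1}a .
\]
\end{corollary}

In the second case, every nonnegative penalty shrinks at least as much as a level strictly above $\tau$. The negative penalty $\hat\lambda$ reaches $\tau$, and does so efficiently.

\subsection{Automatic Certification}

The condition $d<1$ involves the unknown covariance, but it can be checked with $\hat d$.

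\begin{corollary}[Uniformly valid intervals]\label{cor:ci}
Fix $\alpha,\delta\in(0,1)$, and let $z_{1-\alpha/2}$ be the standard normal quantile. Let $I_n=\hat\theta\pm z_{1-\alpha/2}\,\widehat{\mathrm{se}}$ if $\hat d\le1-\delta$, and let $I_n=\R$ otherwise. Then
\[
\liminf_{n\to\infty}\ \inf_{m,P,\tau,U,V}P(\theta\in I_n)\ge1-\alpha .
\]
If $d<1-\delta$, the half-length of $I_n$ is $(z_{1-\alpha/2}+o_P(1))\sqrt{\Omega/(n-\df_2(\tau))}$.
\end{corollary}

Neither the noise level nor any spectral bound is needed. Both corollaries are proved in Appendix~\ref{app:clt}.

\section{Worked Examples}

\subsection{Isotropic Features}

Let $\Sigma=I$ and $m=\gamma n$ with $\gamma>1$. The level $\tau$ retains a fraction $1/(1+\tau)$ of each coefficient. The calibrated penalty is zero at the fraction $1/\gamma$, and the information limit is the fraction $1/\sqrt\gamma$. Table~\ref{tab} evaluates the limiting formulas for $\gamma=9$.

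\begin{table}[ht]
\centering
\caption{Limiting values for $\Sigma=I$ and $m=9n$. The feasibility boundary is $\lambda=-4$.}\label{tab}
\begin{tabular}{rccrrr}
\toprule
$\tau$ & Fraction retained & $\df_1/n$ & $\df_2/n$ & $\hat\lambda$ & Variance factor\\
\midrule
17 & $1/18$ & 0.50 & 0.028 & $8.50$ & 1.029\\
8 & $1/9$ & 1.00 & 0.111 & $0.00$ & 1.125\\
5 & $1/6$ & 1.50 & 0.250 & $-2.50$ & 1.333\\
3 & $1/4$ & 2.25 & 0.563 & $-3.75$ & 2.286\\
2 & $1/3$ & 3.00 & 1.000 & $-4.00$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

An analyst who knew that $\Sigma=I$ could remove all shrinkage by rescaling. Theorem~\ref{thm:main} shows that an arbitrarily small fixed uncertainty about $\Sigma$ rules this out at the root-$n$ scale.

\subsection{Slowly Decaying Spectra}

Let $\mu_j=j^{-\omega}$ with $1/2<\omega<1$, and let $m/n\to\infty$. At $\tau=(cn)^{-\omega}$,
\[
\df_2(\tau)/n\to c\int_0^\infty(1+x^\omega)^{-2}\,dx,\qquad \df_1(\tau)/n\to\infty .
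\]
The information limit is therefore of order $n^{-\omega}$, whatever the number of features. The sign switch occurs at a level of order $m^{1-\omega}/n$. Negative penalties extend the range of efficient estimation by a factor of order $(m/n)^{1-\omega}$, which is unbounded.

\section{Discussion}

\subsection{The Feasibility Boundary as an Information Boundary}

The feasible interval is defined by positivity of a matrix, so one might hope that a better algorithm could pass its endpoint. Proposition~\ref{prop:cal} and Theorem~\ref{thm:main} show that, for root-$n$ inference on the population path, none can. They also separate the roles of the two effective dimensions. The usual degrees of freedom $\df_1$ determine the sign of the penalty, while $\df_2$ determines the statistical difficulty.

\subsection{Interpreting the Variance Factor}

For $m<n$ and $\tau\downarrow0$, the bound reduces to the least squares variances $\sigma^2a^\top\Sigma^{-1}a/(n-m)$ and $2\sigma^4/(n-m)$, where $\sigma^2=\mathcal R(\beta^\dagger)$. For general $\tau$, sum the first term of the coefficient bound over the columns $a$ of $\Sigma^{1/2}$. The result is $\mathcal R(\bpop_\tau)\df_2/(n-\df_2)$. This is the amount by which the known deterministic equivalent of ridge risk exceeds $\mathcal R(\bpop_\tau)$~\cite{CM,PDT}. That term is thus a sum of coordinatewise information bounds.

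\subsection{Limitations and Future Work}

The lower bound applies to any model class containing the Gaussian neighborhood, but we prove that ridge attains it only for jointly Gaussian data. The results are asymptotic and treat one deterministic level at a time. For $d\ge1$ we show that the root-$n$ rate fails, and we do not identify the rate that replaces it. Finally, the theorem concerns estimation of a given point on the population path. Which point is best for prediction depends on the signal and is a separate question.

\section{Conclusion}

At every Gaussian model, the population ridge fit at level $\tau$ can be estimated with variance $\Omega/(n-\df_2(\tau))$, and no estimator does better in the local minimax sense. Ridge regression attains this bound throughout the range in which it is finite, provided that its penalty is allowed to be negative.

\begin{thebibliography}{99}
\bibitem{KO} D. Kim and G. Oh. A ridge too far: correcting over-shrinkage via negative regularization. arXiv:2508.17412, 2025.
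\bibitem{KLS} D. Kobak, J. Lomond and B. Sanchez. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. \emph{JMLR} 21, 2020.
\bibitem{WX} D. Wu and J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. \emph{NeurIPS}, 2020.
\bibitem{TB} A. Tsigler and P. Bartlett. Benign overfitting in ridge regression. \emph{JMLR} 24, 2023.
\bibitem{LeJ} D. LeJeune, P. Patil, H. Javadi, R. Baraniuk and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. \emph{SIAM J. Math. Data Sci.} 6, 2024.
\bibitem{PDT} P. Patil, J.-H. Du and R. J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. \emph{ICML}, 2024.
\bibitem{PWRT} P. Patil, Y. Wei, A. Rinaldo and R. J. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{AISTATS}, 2021.
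\bibitem{Zhao} P. Zhao. Beyond negative-ridge endpoints: mixed-sign spectral regularization via negative-shifted gradient descent. arXiv:2607.22474, 2026.
\bibitem{RM} F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.} 81, 2011.
\bibitem{HMRT} T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann. Statist.} 50, 2022.
\bibitem{CM} C. Cheng and A. Montanari. Dimension free ridge regression. \emph{Ann. Statist.} 52, 2024.
\bibitem{Mes} X. Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54, 2008.
\bibitem{Jac} A. Jacot, B. \c{S}im\c{s}ek, F. Spadaro, C. Hongler and F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. \emph{NeurIPS}, 2020.
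\bibitem{RZP} E. Romanov, F. Zhang and M. Pilanci. Newton meets Marchenko--Pastur: massively parallel second-order optimization with Hessian sketching and debiasing. Preprint, 2024.
\bibitem{BMP} Z. D. Bai, B. Q. Miao and G. M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 2007.
\bibitem{Dic} L. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 2014.
\bibitem{BZ} P. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.} 51, 2023.
\bibitem{CLM} X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
\bibitem{VG} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24, 2018.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
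\bibitem{Lu} J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.
\bibitem{Kol} V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. \emph{J. Eur. Math. Soc.} 23, 2021.
\bibitem{Bha} A. Bhattacharyya. On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8, 1946.
\bibitem{Rob} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
\bibitem{OMH} A. Onatski, M. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 2013.
\bibitem{Hub} J. Hubbard. Calculation of partition functions. \emph{Phys. Rev. Lett.} 3, 1959.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
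\bibitem{LCY} L. Le Cam and G. L. Yang. \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer, 2000.
\bibitem{vdV} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix

\section{Additional Notation and Technical Setup}\label{app:setup}

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Constants $c,C>0$ do not depend on $n$ or on a column index. We take $n$ large throughout, and write ``whp'' for ``with probability tending to one''. A scalar added to a matrix stands for a multiple of the identity.

\paragraph{Whitening.}
Let $p=m+1$, and write $(\phi,Y)$ as an invertible linear image of $z\sim N(0,I_p)$. Then $\phi=Fz$, $U=u^\top z$ and $V=v^\top z$. Let $Z\in\R^{n\times p}$ contain the sample values of $z$, and put
\[
\Lambda=F^\top F/\tau,\qquad B=\Lambda(I+\Lambda)^{-1}=F^\top(\Sigma+\tau)^{-1}F,\qquad e_U=(I-B)u,\qquad e_V=(I-B)v .
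\]
Then $0\preceq B\prec I$, $\tr B=\df_1$, $\tr B^2=\df_2$ and $r_U=e_U^\top z$. Also,
\[
\theta=e_U^\top(I+\Lambda)e_V,\qquad \Omega=\|e_U\|^2\|e_V\|^2+\langle e_U,e_V\rangle^2,\qquad G/\tau=Z\Lambda Z^\top/n .
\]
Rotate $z$ so that its first $k\in\{1,2\}$ coordinate axes span $e_U$ and $e_V$, and regard these as vectors in $\R^k$ when convenient. Split
\[
Z=(\xi,\ Z_0),\qquad B=\begin{pmatrix}B_{11}&B_{10}\\ B_{01}&B_0\end{pmatrix},
\]
where $\xi$ has $k$ columns. By further rotations within the two blocks, we make $B_0$ and $e_Ue_V^\top+e_Ve_U^\top$ diagonal. With $s_i=(e_U)_i(e_V)_i$, we then have
\begin{equation}\label{eq:block}
\Omega=2\sum_{i\le k}s_i^2,\qquad \tr B_0=\df_1+O(1),\qquad \tr B_0^2=\df_2+O(1).
\end{equation}

\paragraph{Standard tools.}
We use the Efron--Stein inequality, and the bound $\operatorname{Var}(g^\top Ag)\le2\|A\|_F^2$ for a standard Gaussian vector $g$. We also use the following three facts.

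\begin{enumerate}
\item[(T1)] For a deterministic symmetric $A$ and $x\ge1$, with probability at least $1-2e^{-xn}$,
\[
\bigl\|ZAZ^\top/n-\tr A/n\bigr\|\le Cx\bigl(\|A\|_F/\sqrt n+\|A\|\bigr),
\]
where $C$ is absolute. This follows from Bernstein's inequality and a $1/4$-net of the sphere in $\R^n$.

\item[(T2)] Gordon's inequality, in the form of~\cite{TOH}. Let $x$ and $w$ range over compact sets, let $\psi$ be continuous, and let $g,h$ be independent standard Gaussian vectors. For every real $b$,
\[
P\Bigl(\min_x\max_w\{x^\top Zw+\psi(x,w)\}<b\Bigr)\le2P\Bigl(\min_x\max_w\{\|x\|g^\top w+\|w\|h^\top x+\psi(x,w)\}\le b\Bigr).
\]

\item[(T3)] The H\'ajek--Le Cam minimax theorem~\cite{LCY,vdV}. Let $\mathbb Q_{n,c}$ be laws indexed by $c\in[0,\infty)^q$. Suppose that, under $\mathbb Q_{n,0}$,
\[
\log\frac{d\mathbb Q_{n,c}}{d\mathbb Q_{n,0}}=c^\top\Delta_n-\tfrac12c^\top\mathcal Ic+o_P(1),\qquad \Delta_n\Longrightarrow N(0,\mathcal I),\qquad \mathcal I\succ0 .
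\]
Then for every $f\in\R^q$ and every loss $\ell$, with $\mathcal F$ ranging over finite subsets of $[0,\infty)^q$,
\[
\sup_{\mathcal F}\ \liminf_n\ \inf_T\ \max_{c\in\mathcal F}\E_{\mathbb Q_{n,c}}\ell(T-f^\top c)\ \ge\ \E\,\ell\bigl((f^\top\mathcal I^{-1}f)^{1/2}\mathsf N\bigr).
\]
The usual statement has $\R^q$ in place of the orthant. The orthant suffices because, for each $\mathcal F$, the lower limit is at least the minimax risk on $\mathcal F$ in the limiting Gaussian shift experiment. That risk is unchanged when $\mathcal F$ is translated.
\end{enumerate}

\section{Feasibility and Calibration}\label{app:cal}

\subsection{A resolvent lemma}

Case (a) below is used for the estimator and case (b) for the lower bound. The sum $\sum_j|b_j|$ may be much larger than $n$, so all error terms must be controlled by $\sum_jb_j^2$.

\begin{lemma}\label{lem:res}
There is an absolute $\varepsilon_0>0$ with the following property. Let $A=\diag(a_j)$ be deterministic, and assume either
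\[
\text{(a) } A\succeq0,\qquad\text{or}\qquad\text{(b) }\|A\|\le\varepsilon_0\ \text{ and }\ \|A\|_F^2\le2\varepsilon_0^2n .
\]
Put $b_j=a_j/(1+a_j)$ and $t_0=1-\sum_jb_j/n$, and suppose that $\sum_jb_j^2/n\to d<1$. Let $K=ZAZ^\top/n$ and $Q(t)=(K+t)^{-1}$, and let $\hat t>-\lambda_{\min}(K)$ solve $\tr Q(\hat t)=n$. Then:
\begin{enumerate}
\item[(i)] $K+t_0\succeq c$ whp, and $\hat t=t_0+o_P(1)$.
\item[(ii)] For every random $t=t_0+o_P(1)$, we have $\tr Q(t)/n\to1$ and $\tr Q(t)^2/n\to1/(1-d)$ in probability.
\item[(iii)] In case (a), let $x$ be deterministic with $x^\top(I+A)x\le1$, and let $h=Z(I+A)x$. Then $h^\top Q(t)h=O_P(n)$ for every such $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_j$ be the columns of $Z$, and define
\[
\Psi(\kappa)=\kappa-\frac1n\sum_j\frac{a_j\kappa}{a_j+\kappa},\qquad\text{so that}\qquad \Psi(1)=t_0,\qquad \Psi'(\kappa)=1-\frac1n\sum_j\frac{a_j^2}{(a_j+\kappa)^2}.
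\]

\emph{Step 1: large and small weights.} Choose $R\ge1$ with $d(1+1/R)^2<1$. Call $j$ large if $a_j>R$ and small otherwise, and split $K=K_L+K_S$ accordingly. There are at most $(1-c)n$ large indices, and none in case (b). For small $j$ we have $|a_j|\le C|b_j|$ and $|a_j-b_j|\le Cb_j^2$. Hence $t_0+\sum_{j\text{ small}}a_j/n=O(1)$.

By (T1), the variable $\varrho=1+\|K_S+t_0\|$ has bounded moments of all orders, and $\varrho\le C$ with probability at least $1-2e^{-n}$. For $|t-t_0|\le1$,
\begin{equation}\label{eq:head}
0\preceq K_L\preceq K+t+\varrho,
\end{equation}
and $K+t$ has at least $cn$ eigenvalues that do not exceed $\varrho$.

\emph{Step 2: the spectral gap.} In case (b), (T1) gives $\|K+t_0-I\|\le1/4$ with probability at least $1-2e^{-n}$, if $\varepsilon_0$ is small. In case (a), discard the zero weights and write
\[
n\lambda_{\min}(K)=\min_{\|x\|=1}\max_w\{2x^\top Zw-w^\top A^{-1}w\}.
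\]
Fix $\kappa\in(\sqrt d,1)$. Apply (T2) with $w$ in a ball, and let its radius tend to infinity. Since $2\|w\|\|h\|\le\kappa\|h\|^2+\|w\|^2/\kappa$, the comparison problem has value at least
\[
\sum_j\frac{a_j\kappa}{a_j+\kappa}\,g_j^2-\kappa\|h\|^2 .
\]
This variable has mean $-n\Psi(\kappa)$, and the coefficient of $g_j^2$ is at most $b_j$. On $[\kappa,1]$ we have $\Psi'\ge1-d/\kappa^2-o(1)$, so $t_0-\Psi(\kappa)\ge c$. Now apply Bernstein's inequality.

In both cases we obtain $c_0\in(0,1/8]$ such that $K+t_0\succeq3c_0$ with probability at least $1-Ce^{-cn}$. The same holds for each $K_j=K-a_jz_jz_j^\top/n$, since deleting one weight changes $t_0$ by at most $1/n$.

\emph{Step 3: the trace equation.} Take a deterministic $t$ with $|t-t_0|\le2c_0$, and put
\[
\mathsf Q=(K+t+\mathrm i/n)^{-1},\qquad \mathsf Q_j=(K_j+t+\mathrm i/n)^{-1},\qquad \bar s=\E\tr\mathsf Q/n .
\]
These matrices have norm at most $n$, so by Step 2 their norms have bounded moments of all orders. Steps 1 and 2 give $c\le\operatorname{Re}\bar s\le C$ and $\operatorname{Im}\bar s=O(1/n)$. In case (b), $\operatorname{Re}\bar s\in[1/2,3]$. In both cases $|a_j/(1+a_j\bar s)|\le C|b_j|$.

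We have $\|\tr\mathsf Q-\tr\mathsf Q_j\|_{L^2}\le C|b_j|$. For small $j$ this follows from the resolvent identity. For large $j$, the difference $\mathsf Q-\mathsf Q_j$ has rank one and $b_j\ge1/2$. The Efron--Stein inequality then gives $\operatorname{Var}(\tr\mathsf Q/n)\le C/n$. Thus $q_j=z_j^\top\mathsf Q_jz_j/n$ satisfies
\[
|\E q_j-\bar s|\le C|b_j|/n,\qquad \|q_j-\bar s\|_{L^2}\le Cn^{-1/2}.
\]
Next, $X_j=a_jz_j^\top\mathsf Qz_j/n$ satisfies $\|X_j\|_{L^2}\le C|b_j|$. This is immediate for small $j$. For large $j$, \eqref{eq:head} shows that $(a_j/n)^{1/2}z_j=(K+t+\varrho)^{1/2}e$ with $\|e\|\le1$, whence $|X_j|\le1+\varrho\|\mathsf Q\|$.

The Sherman--Morrison formula reads $X_j=a_jq_j(1-X_j)$, or equivalently
\[
(1+a_j\bar s)X_j=a_j\bar s+a_j(q_j-\bar s)(1-X_j).
\]
Taking expectations gives $|\E X_j-a_j\bar s/(1+a_j\bar s)|\le Cb_j^2n^{-1/2}$. Sum over $j$, use $\sum_jX_j=n-(t+\mathrm i/n)\tr\mathsf Q$, and divide by $n\bar s$. The result is $\Psi(1/\bar s)=t+O(n^{-1/2})$.

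The derivative $\Psi'$ is bounded near $1/\bar s$, and $s(t):=\tr Q(t)/n=\bar s+O_P(n^{-1/2})$. Therefore
\begin{equation}\label{eq:fixed}
\Psi(1/s(t))=t+o_P(1).
\end{equation}

\emph{Step 4: the branch.} In case (b), $\Psi'\ge1/2$ on $[1/4,4]$, and this interval contains $1/s(t)$ whp. In case (a), $\Psi$ is convex on $(0,\infty)$ and $1/s(t)$ increases with $t$. For $|t-t_0|\le c_0$, comparing \eqref{eq:fixed} at $t$ and at $t_0-2c_0$ shows that $\Psi'(1/s(t))>0$ whp. In both cases, $1/s(t)$ lies whp on the increasing branch of $\Psi$ through $1$.

Since $\Psi'(1)\to1-d$ and $\Psi''$ is bounded near $1$, every small fixed $x$ satisfies
\[
s(t_0+x)=1-\frac{x}{1-d}+O(x^2)+o_P(1).
\]
The function $s$ is decreasing and convex, with $-s'(t)=\tr Q(t)^2/n$. Monotonicity gives the claims about $\hat t$ and $\tr Q(t)$. Bounding $s'(t)$ between difference quotients and letting $x\to0$ gives the claim about $\tr Q(t)^2$.

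\emph{Step 5: proof of (iii).} Split $A=A_L+A_S$, and write $h=h_1+h_2$ with $h_1=Z(I+A_S)x$ and $h_2=ZA_Lx$. Then $\E\|h_1\|^2\le Cn$. Since $x^\top Ax\le1$, we have $h_2h_2^\top/n\preceq K_L$. By \eqref{eq:head}, $h_2^\top Q(t)h_2/n\le1+\varrho\|Q(t)\|=O_P(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cal}}

Part (i) is Lemma~\ref{lem:res}(a), applied in an eigenbasis of $\Lambda$ with $K=G/\tau$ and $\hat t=\hat\lambda/\tau$.

For (ii), let $T_j(\lambda)=\tr(G+\lambda)^{-j}$, so that $\hat d=1-T_1^2/(nT_2)$ at $\lambda=\hat\lambda$. The derivative of $\log(T_1^2/T_2)$ is $2T_3/T_2-2T_2/T_1$, which is nonnegative by the Cauchy--Schwarz inequality. Since $\hat\lambda$ increases with $\tau$, the statistic $\hat d$ is nonincreasing in $\tau$.

Given $\delta\in(0,1)$, choose $\tau'\ge\tau$ with $\df_2(\tau')=(1-\delta)n$. Then $1\ge\hat d(\tau)\ge\hat d(\tau')\to1-\delta$ by (i). Hence $\hat d\to1$, and $\|\hat Q\|\ge\tr\hat Q^2/\tr\hat Q=1/(1-\hat d)\to\infty$. The margin equals $1/\|\hat Q\|$. \qed

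\section{The Normal Limit and Its Consequences}\label{app:clt}

\subsection{Proof of Theorem~\ref{thm:clt}}

We express the error through a resolvent that is independent of $\xi$.

\paragraph{Separating the residual directions.}
Put $\Lambda_0=B_0(I-B_0)^{-1}$ and
\[
\Theta^{-1}=I_k-B_{11}-B_{10}(I+\Lambda_0)B_{01},\qquad E=\begin{pmatrix}I_k\\(I+\Lambda_0)B_{01}\end{pmatrix}.
\]
The matrix $\Theta^{-1}$ is a Schur complement of $I-B\succ0$. Hence $0\prec\Theta^{-1}\preceq I$, and each column $x$ of $B_{01}$ satisfies $x^\top(I+\Lambda_0)x\le1$. Block inversion of $I-B=(I+\Lambda)^{-1}$ gives
\[
\Lambda=\diag(-I_k,\Lambda_0)+E\Theta E^\top .
\]
Let $K=G/\tau$, $K_0=Z_0\Lambda_0Z_0^\top/n$ and $h=Z_0(I+\Lambda_0)B_{01}$. Then
\begin{equation}\label{eq:K}
K=K_0-\tfrac1n\xi\xi^\top+\tfrac1n(\xi+h)\Theta(\xi+h)^\top,
\end{equation}
and
\[
\mathbf U=(\xi+h)\Theta e_U,\qquad \mathbf V=(\xi+h)\Theta e_V,\qquad \theta=e_U^\top\Theta e_V .
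\]
The pair $(K_0,h)$ is independent of $\xi$.

\paragraph{Comparing the calibrations.}
By \eqref{eq:block}, Lemma~\ref{lem:res}(a) applies to both $K$ and $K_0$, with values of $t_0$ that differ by $O(1/n)$. Let $\hat t$ and $\hat t_0$ be their roots, and put
\[
Q_0=(K_0+\hat t)^{-1},\qquad Q_*=(K_0+\hat t_0)^{-1}.
\]
The matrices $\hat Q$, $Q_0$ and $Q_*$ are positive definite with bounded norm whp. By \eqref{eq:K}, $\hat Q-Q_0$ has rank at most $2k$, so $\tr Q_0/n=1+O_P(1/n)$. The mean value theorem and Lemma~\ref{lem:res}(ii) give $\hat t-\hat t_0=O_P(1/n)$. Thus $Q_0=(I+O_P(1/n))Q_*$ in operator norm.

Define the $k\times k$ matrices
\[
S_{11}=\xi^\top Q_0\xi/n,\qquad S_{12}=\xi^\top Q_0h/n,\qquad S_{22}=h^\top Q_0h/n .
\]
Lemma~\ref{lem:res}(iii) gives $S_{22}=O_P(1)$ and $\|Q_*h\|=O_P(\sqrt n)$. Both $Q_*$ and $h$ are independent of $\xi$, and $\tr Q_*=n$. It follows that
\begin{equation}\label{eq:S}
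S_{12}=O_P(n^{-1/2}),\qquad S_{11}-I=\bigl(\xi^\top Q_*\xi/n-I\bigr)+O_P(1/n)=O_P(n^{-1/2}).
\end{equation}

\paragraph{Solving for the error.}
Put
\[
R=\hat Q(\xi+h)\Theta,\qquad D=\Theta(\xi+h)^\top R/n-\Theta,\qquad N=\xi^\top R/n-D .
\]
Then $\hat\theta-\theta=e_U^\top De_V$. Substituting \eqref{eq:K} into $(K+\hat t)R=(\xi+h)\Theta$ gives
\begin{equation}\label{eq:R}
R=Q_0(\xi N-hD).
\end{equation}
Multiply \eqref{eq:R} by $\xi^\top/n$ and by $h^\top/n$, and use $(\xi+h)^\top R/n=I+\Theta^{-1}D$. This yields
\[
(I+S_{12})D=(S_{11}-I)N,\qquad (I+S_{12}^\top)N=I+(S_{22}+\Theta^{-1}-I)D .
\]
The first equation gives $\|D\|\le O_P(n^{-1/2})\|N\|$, and the second gives $\|N\|\le2+O_P(1)\|D\|$ whp. Hence $D=O_P(n^{-1/2})$ and $N=I+o_P(1)$. By \eqref{eq:S},
\[
\sqrt n\,D=\sqrt n\,(\xi^\top Q_*\xi/n-I)+o_P(1).
\]

Condition on $Z_0$, and let $\kappa_1,\dots,\kappa_n$ be the eigenvalues of $Q_*$. The leading term has the law of $n^{-1/2}\sum_i\kappa_i(g_ig_i^\top-I)$, with independent $g_i\sim N(0,I_k)$. The $\kappa_i$ are bounded whp, and $\sum_i\kappa_i^2/n\to1/(1-d)$. Each variable $e_U^\top g_ig_i^\top e_V$ has variance $\Omega\ge\|e_U\|^2\|e_V\|^2$. Lyapunov's theorem now gives the normal limit.

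\paragraph{The standard error.}
By \eqref{eq:R},
\[
R^\top R/n=\xi^\top Q_*^2\xi/n+o_P(1)=I_k/(1-d)+o_P(1).
\]
Since $\hat Q\mathbf U=Re_U$, $\hat Q\mathbf V=Re_V$ and $\tr\hat Q^2/n\to1/(1-d)$, we obtain $n\,\widehat{\mathrm{se}}^2/\Omega\to1/(1-d)$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sign}]
The signs follow from Proposition~\ref{prop:cal}(i). In the second case, put $\tau'=(1+\delta/2)\tau$. Then $\df_1(\tau')\ge n(1+\delta)/(1+\delta/2)$ and $\df_2(\tau')\le\df_2(\tau)$. So the penalty $\hat\lambda'$ calibrated to $\tau'$ is also negative whp. Because $S_\lambda$ decreases in $\lambda$, the supremum is at most $a^\top S_{\hat\lambda'}a$ whp.

Apply Theorem~\ref{thm:clt} at level $\tau'$ with $U=V=a^\top\phi$. Here $\hat\theta=\tau'a^\top S_{\hat\lambda'}a$, $\theta=\tau'a^\top\Sigma(\Sigma+\tau')^{-1}a$ and $\Omega\le2\theta^2$. Thus $\hat\theta/\theta\to1$ in probability.
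\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
It suffices to treat sequences along which $\df_2/n$ converges in $[0,\infty]$. If $d<1$, Theorem~\ref{thm:clt} gives the coverage. If $d\ge1$, then $I_n=\R$ whp by Proposition~\ref{prop:cal}(ii). The statement about length follows from Proposition~\ref{prop:cal}(i) and Theorem~\ref{thm:clt}.
\end{proof}

\section{The Local Minimax Theorem}\label{app:lower}

\subsection{The upper bound}

Let $P\in\mathcal N_\varepsilon(P_0)$ have feature covariance $\Sigma_P$, and write $\Sigma$ for that of $P_0$. Then
\[
\bigl\|\Sigma_P(\Sigma_P+\tau)^{-1}-\Sigma(\Sigma+\tau)^{-1}\bigr\|_F=\tau\bigl\|(\Sigma_P+\tau)^{-1}-(\Sigma+\tau)^{-1}\bigr\|_F\le\frac{\varepsilon}{1-\varepsilon}\le1 .
\]
So $\sqrt{\df_2}$ changes by at most $1$ over the neighborhood. If $d<1$, Theorem~\ref{thm:clt} therefore applies with the same $d$ to every sequence of models in it. This proves the upper bound with $T=\hat\theta$. If $d\ge1$, the upper bound is trivial.

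\subsection{A prior with Gaussian conditional laws}

For the lower bound we use the coordinates of Appendix~\ref{app:setup}, computed under $P_0$. Rescale $U$ so that $\Omega(P_0)=1$. It suffices to work along subsequences on which $k$ is constant and the $s_i$ converge, and we write $s_i$ also for the limits.

Replace $d$ by $\min(d,1)$. Form $B_1$ from $B_0$ by setting some diagonal entries to zero, so that $\tr B_1^2/n\to d$. This is possible because the entries lie in $[0,1]$.

Fix an integer $r\ge1$, with $r=1$ if $d=0$. Let $\vartheta>0$ be small in terms of $r$ and $\varepsilon$, and put $\gamma_l=l\vartheta/r$. We use $q=rk$ latent factors, indexed by $\nu=(l,i)$ with $l\le r$ and $i\le k$, and set $\gamma_\nu=\gamma_l$. For $X\in\R^{n\times(p-k)}$, define
\[
A_\nu=\gamma_\nu B_1(I+\gamma_\nu B_1)^{-1},\qquad t_\nu=1+\gamma_\nu\tr B_1/n,\qquad \Gamma_\nu(X)=\bigl(t_\nu-XA_\nu X^\top/n\bigr)^{-1}.
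\]
Note that
\begin{equation}\label{eq:A}
0\preceq A_\nu\preceq\vartheta B_1,\qquad A_\nu(I-A_\nu)^{-1}=\gamma_\nu B_1,\qquad 1\le t_\nu-\tr A_\nu/n\le1+2\vartheta^2 .
\end{equation}

Let $\tilde Z$ be a standard Gaussian matrix of the same size as $X$. By (T1), $\|\tilde ZB_1\|\le C_0\sqrt n$ whp for an absolute $C_0$. Define
\[
\mathcal G=\Bigl\{X:\ \|XB_1\|\le(C_0+2)\sqrt n,\quad \bigl\|XA_\nu X^\top/n-\tr A_\nu/n\bigr\|\le\tfrac14\ \text{ for all }\nu\Bigr\}.
\]
For small $\vartheta$, (T1) gives $\tilde Z\in\mathcal G$ whp, and $\frac12\preceq\Gamma_\nu(X)\preceq\frac43$ on $\mathcal G$.

Let $\zeta\in\R^{n\times q}$ have columns $\zeta_\nu$, the factors. Let $w\in\R^{(p-k)\times q}$ have columns $w_\nu$, the loadings. Define the probability law $\mathbb M$ of $(X,\zeta,w)$ to be proportional to
\[
\mathbf 1_{\mathcal G}(X)\exp\Bigl(-\tfrac12\|X\|_F^2+\sum_\nu\bigl(\zeta_\nu^\top Xw_\nu-\tfrac12t_\nu\|\zeta_\nu\|^2\bigr)\Bigr)\,dX\,d\zeta\prod_\nu N(0,A_\nu/n)(dw_\nu).
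\]
Integrating first over $w$ and then over $\zeta$ shows that the total mass is finite. It also gives two exact conditional laws.
\begin{enumerate}
\item[(C1)] Given $X$, the $\zeta_\nu$ are independent $N(0,\Gamma_\nu(X))$.
\item[(C2)] Given $(X,\zeta)$, we have $w_\nu=A_\nu\eta_\nu+n^{-1/2}A_\nu^{1/2}g_\nu$, where $\eta_\nu=X^\top\zeta_\nu/n$ and the $g_\nu$ are independent standard Gaussian vectors.
\end{enumerate}
The next lemma shows that $\mathbb M$ is nearly a mixture of models with independent Gaussian rows. Put
\[
M=\diag(t_\nu)-w^\top w,\qquad \mathcal W=\bigl\{w:\ \tfrac12\preceq M\preceq2,\ \ \|B_1^{1/2}w\|_F^2\le\varepsilon/4\bigr\}.
\]

\begin{lemma}\label{lem:plant}
Define a law $\mathbb M'$ as follows. Draw $w$ from its $\mathbb M$-marginal conditioned on $\mathcal W$. Draw the rows of $\zeta$ independently from $N(0,M^{-1})$. Set $X=\tilde Z+\zeta w^\top$, with $\tilde Z$ independent of $(\zeta,w)$. For small $\vartheta$, the total variation distance between $\mathbb M$ and $\mathbb M'$ tends to zero.
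\end{lemma}

\begin{proof}
Under $\mathbb M$, (C1) gives $\|\zeta_\nu\|^2\le2n$ whp. Hence $\|B_1\eta_\nu\|\le C$ and $\|A_\nu\eta_\nu\|\le C\vartheta$ whp. For any deterministic diagonal $W$ of bounded norm, (C2) and the bound $\|A_\nu\|_F^2=O(n)$ give
\begin{equation}\label{eq:ww}
w_\nu^\top Ww_{\nu'}=\eta_\nu^\top A_\nu WA_{\nu'}\eta_{\nu'}+\mathbf 1_{\nu=\nu'}\tr(A_\nu W)/n+O_P(n^{-1/2}).
\end{equation}
Taking $W=I$ and using \eqref{eq:A}, the entries of $M-I$ are $O(\vartheta^2)+o_P(1)$. Taking $W=B_1$ gives $w_\nu^\top B_1w_\nu\le C\vartheta+o_P(1)$. So $w\in\mathcal W$ whp when $\vartheta$ is small.

The exponent in the definition of $\mathbb M$ equals
\[
-\tfrac12\|X-\zeta w^\top\|_F^2-\tfrac12\tr(\zeta M\zeta^\top).
\]
For $w\in\mathcal W$, the law of $(X,\zeta)$ given $w$ under $\mathbb M$ is therefore its law under $\mathbb M'$, conditioned on $X\in\mathcal G$. It remains to show that $\mathbb M'(X\in\mathcal G\mid w)\to1$ uniformly on $\mathcal W$.

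Uniformly in $w\in\mathcal W$, we have whp
\[
\|\zeta\|\le2\sqrt n,\qquad \|\tilde ZA_\nu w\|_F\le2\sqrt n\,\|A_\nu w\|_F\le2\vartheta\sqrt n .
\]
Also $\|w^\top A_\nu w\|\le\vartheta$ and $\|B_1w\|\le1$. Thus $\|XB_1\|\le(C_0+2)\sqrt n$ and $\|XA_\nu X^\top-\tilde ZA_\nu\tilde Z^\top\|\le C\vartheta n$ whp. An application of (T1) to $\tilde Z$ completes the proof.
\end{proof}

\subsection{Limits under the prior}

By Lemma~\ref{lem:plant}, a limit in probability may be proved under either law.

\begin{lemma}\label{lem:lim}
For small $\vartheta$, the following limits hold in probability:
\[
\frac1n\tr\bigl(\Gamma_\nu(X)\Gamma_{\nu'}(X)\bigr)\to\frac1{1-\gamma_\nu\gamma_{\nu'}d},\qquad M\to I_q,\qquad w^\top B_0w\to\diag(\gamma_\nu d).
\]
\end{lemma}

\begin{proof}
\emph{Traces.} Under $\mathbb M'$, the difference $\Gamma_\nu(X)-\Gamma_\nu(\tilde Z)$ has rank at most $2q$ and bounded norm whp. So we may compute normalized traces at $\tilde Z$. Write $\Gamma,A,\gamma$ and $\Gamma',A',\gamma'$ for the objects with indices $\nu$ and $\nu'$.

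Lemma~\ref{lem:res}(b), with weight matrix $-A$, gives $\tr\Gamma/n\to1$ and $\tr\Gamma^2/n\to1/(1-\gamma^2d)$. This settles the case $\gamma=\gamma'$.

Suppose $\gamma\ne\gamma'$. The identity $\gamma'A-\gamma A'=(\gamma'-\gamma)AA'$ implies
\[
\gamma'\Gamma'-\gamma\Gamma=(\gamma'-\gamma)\,\Gamma\bigl(I-\tilde ZAA'\tilde Z^\top/n\bigr)\Gamma' .
\]
Let $\chi=\tr(\Gamma\Gamma')/n$, and let $z_j$ be the columns of $\tilde Z$. Taking traces,
\begin{equation}\label{eq:two}
1+o_P(1)=\chi-\frac1n\sum_jA_{jj}A'_{jj}\,\frac{z_j^\top\Gamma'\Gamma z_j}{n}.
\end{equation}
Let $\Gamma_{(j)}$ be the resolvent with column $j$ deleted. It is independent of $z_j$, and $0\preceq\Gamma_{(j)}\preceq\Gamma$ when $\tilde Z\in\mathcal G$. By the Sherman--Morrison formula,
\[
\Gamma z_j=\frac{\Gamma_{(j)}z_j}{1-A_{jj}\,z_j^\top\Gamma_{(j)}z_j/n}.
\]
Deleting a column changes the normalized traces by $O(1/n)$ on this event. Concentration of Gaussian quadratic forms then shows that
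\[
\frac{z_j^\top\Gamma'\Gamma z_j}{n}-\frac{\chi}{(1-A_{jj})(1-A'_{jj})}\to0
\]
in probability, uniformly in $j$. On $\{\tilde Z\in\mathcal G\}$ this difference is bounded by $C(1+\|z_j\|^2/n)$, so on that event it also tends to zero in $L^1$, uniformly in $j$. The weights $A_{jj}A'_{jj}/n$ have a bounded sum. By \eqref{eq:A}, equation \eqref{eq:two} becomes $1=\chi(1-\gamma\gamma'd)+o_P(1)$.

\emph{The matrix $M$.} By (C1) and $\tr\Gamma_\nu(X)/n\to1$, we have $\zeta^\top\zeta/n\to I_q$. Under $\mathbb M'$, we have $\zeta^\top\zeta/n-M^{-1}\to0$. Hence $M\to I_q$.

\emph{The loadings.} Under $\mathbb M'$, the matrix with columns $\eta_\nu$ is $\tilde Z^\top\zeta/n+w(\zeta^\top\zeta/n)$. Let $W'$ be deterministic and diagonal with $0\preceq W'\preceq CB_1^2$. Conditioning on $(\zeta,w)$ and using $\|B_1w\|\le1$, we obtain
\begin{equation}\label{eq:ee}
\eta_\nu^\top W'\eta_{\nu'}=w_\nu^\top W'w_{\nu'}+\mathbf 1_{\nu=\nu'}\tr W'/n+o_P(1).
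\end{equation}
Take $W=B_1(I-A_\nu A_{\nu'})^{-1}$ in \eqref{eq:ww} and $W'=A_\nu WA_{\nu'}$ in \eqref{eq:ee}. Since $W-W'=B_1$,
\[
w_\nu^\top B_1w_{\nu'}=\mathbf 1_{\nu=\nu'}\,\tfrac1n\tr\bigl(B_1A_\nu(I-A_\nu)^{-1}\bigr)+o_P(1)=\mathbf 1_{\nu=\nu'}\,\gamma_\nu d+o_P(1).
\]
Finally, the columns of $w$ lie in the range of $B_1$, on which $B_0$ and $B_1$ agree.
\end{proof}

\subsection{The perturbed models}

We now couple the factors weakly to the residual directions. For fixed $c\in[0,\infty)^q$, let $J_c$ be the $k\times q$ matrix whose column $\nu=(l,i)$ is $\sqrt{c_\nu}$ times the $i$th coordinate vector. For $w$ drawn under $\mathbb M'$, put
\[
L=\begin{pmatrix}n^{-1/4}J_c\\ w\end{pmatrix},\qquad H=LM^{-1}L^\top .
\]
Let $P_{w,c}$ be the model in which $z\sim N(0,I+H)$, with the linear map from $z$ to $(\phi,Y)$ unchanged. Let $\xi_0$ be an independent $n\times k$ standard Gaussian matrix. Under $\mathbb M'$ and given $w$, the rows of
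\begin{equation}\label{eq:data}
(\xi,\ X),\qquad \xi=\xi_0+n^{-1/4}\zeta J_c^\top,
\end{equation}
are an independent sample of $z$ from $P_{w,c}$.

\paragraph{Membership in the neighborhood.}
The change in $\Cov(S)$ is positive semidefinite, so its Frobenius norm is at most its trace. That trace is
\[
\tr(BH)+O(n^{-1/2})\le2\|B_1^{1/2}w\|_F^2+O(n^{-1/4})\le\varepsilon .
\]
Hence $P_{w,c}\in\mathcal N_\varepsilon(P_0)$.

\paragraph{The normalization.}
Under $P=P_{w,c}$, the normal equations show that the residual of $U$ is
\[
e_U^\top z-\phi^\top(\Sigma_P+\tau)^{-1}FHe_U .
\]
Since $\Sigma_P\succeq\Sigma$, the second term has variance at most $e_U^\top HBHe_U=O(n^{-1/2})\|e_U\|^2$. The same holds for $V$. The upper left $k\times k$ block of $H$ is $O(n^{-1/2})$. Therefore $\Omega(P_{w,c})\to1$, uniformly in $w$.

\paragraph{The target.}
The Woodbury formula gives $\theta(P_{w,c})=u^\top\bigl((I+H)^{-1}+\Lambda\bigr)^{-1}v$ and $(I+H)^{-1}=I-L(M+L^\top L)^{-1}L^\top$. Applying it once more,
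\[
\theta(P_{w,c})-\theta(P_0)=e_U^\top L\,(M+L^\top BL)^{-1}L^\top e_V .
\]
Here $L^\top e_V=n^{-1/4}J_c^\top e_V$, likewise for $e_U$, and $L^\top BL=w^\top B_0w+O(n^{-1/4})$. Since $\|e_U\|\|e_V\|\le1$, Lemma~\ref{lem:lim} yields
\begin{equation}\label{eq:target}
\sqrt n\,\bigl(\theta(P_{w,c})-\theta(P_0)\bigr)=f^\top c+o_P(1),\qquad f_{(l,i)}=\frac{s_i}{1+\gamma_ld}.
\end{equation}

\subsection{The limit experiment}

Let $\mathbb Q_{n,c}$ be the law of the data \eqref{eq:data} under $\mathbb M$. The law of $X$ does not depend on $c$. By (C1), given $X$, the columns of $\xi$ are independent, with
\[
\xi_i\sim N\bigl(0,\ I+n^{-1/2}T_i\bigr),\qquad T_i=\sum_lc_{(l,i)}\Gamma_{(l,i)}(X).
\]
The matrices $T_i$ have bounded norm. Expanding the Gaussian densities gives, under $\mathbb Q_{n,0}$,
\[
\log\frac{d\mathbb Q_{n,c}}{d\mathbb Q_{n,0}}=\sum_{i\le k}\left(\frac{\xi_i^\top T_i\xi_i-\tr T_i}{2\sqrt n}-\frac{\tr T_i^2}{4n}\right)+o_P(1).
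\]
Apply Lemma~\ref{lem:lim}, and apply Lyapunov's theorem conditionally on $X$ to each linear combination of the scores. This verifies the hypothesis of (T3), with
\[
\mathcal I_{(l,i),(l',i')}=\tfrac12\mathbf 1_{i=i'}\,\mathsf K_{ll'},\qquad \mathsf K_{ll'}=\frac1{1-\gamma_l\gamma_{l'}d}=\sum_{j\ge0}d^j\gamma_l^j\gamma_{l'}^j .
\]
For $d>0$, the matrix $\mathsf K$ is positive definite because the $\gamma_l$ are distinct. For $d=0$ it is the scalar $1$.

Fix a finite set $\mathcal F$ of values of $c$. The supremum of the risk over $\mathcal N_\varepsilon(P_0)$ is at least the maximum over $c\in\mathcal F$ of the risk at $P_{w,c}$ averaged over $w$. In this average, replace $\Omega(P_{w,c})$ by $1$, replace the target by its approximation \eqref{eq:target}, and replace $\mathbb M'$ by $\mathbb M$. Each replacement costs $o(1)$ uniformly over estimators, because $\ell$ is bounded and continuous with a limit at infinity.

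By (T3) and $2\sum_is_i^2=1$, the lower limit of the minimax risk is thus at least $\E\,\ell(\sqrt{v_{r,\vartheta}}\,\mathsf N)$, where
\[
v_{r,\vartheta}=f^\top\mathcal I^{-1}f=\sup_{x\in\R^r\setminus\{0\}}\frac{\bigl(\sum_lx_l/(1+\gamma_ld)\bigr)^2}{\sum_{l,l'}x_lx_{l'}/(1-\gamma_l\gamma_{l'}d)} .
\]

Choose $x_l$ to be the value at $-1$ of the $l$th Lagrange polynomial for the nodes $\gamma_1,\dots,\gamma_r$. Then $\sum_lx_l\psi(\gamma_l)$ is the value at $-1$ of the polynomial that interpolates $\psi$ at these nodes. If $\psi$ is analytic near $0$, this polynomial converges as $\vartheta\to0$ to the Taylor polynomial of $\psi$ of degree $r-1$. The same holds for interpolation in each of two variables. Hence, as $\vartheta\to0$,
\[
\sum_l\frac{x_l}{1+\gamma_ld}\to\sum_{j<r}d^j,\qquad \sum_{l,l'}\frac{x_lx_{l'}}{1-\gamma_l\gamma_{l'}d}\to\sum_{j<r}d^j,
\]
and so $\liminf_{\vartheta\to0}v_{r,\vartheta}\ge\sum_{j<r}d^j$.

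The minimax risk depends on neither $\vartheta$ nor $r$. If $d=0$, the choice $r=1$ already gives the claim. Otherwise let $\vartheta\to0$ and then $r\to\infty$. The lower bound becomes $\E\,\ell(\mathsf N/\sqrt{1-d})$ when $d<1$, and $\sup\ell$ when $d=1$. Since $d$ was replaced by $\min(d,1)$, this proves Theorem~\ref{thm:main}. \qed

\end{document}
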